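# On the Typical Discrepancy of Priority Deriving Procedures for Large Pairwise Comparisons Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the pairwise comparisons method, an inconsistency index measures the quality of the input and the ranking discrepancy measures the quality of the output. For a matrix with Koczkodaj's index $K$, the Eigenvector Method and the Geometric Mean Method are known to have discrepancy at most $(1-K)^{-1}-1$.

This article shows that for almost all large matrices the index determines the discrepancy. We fix $K\in(0,1)$, draw a matrix of index $K$ uniformly on the logarithmic scale, and let its order $n$ grow. For a class of procedures containing both methods, the discrepancy converges in probability to $(1-K)^{-1/3}-1$, a value below which no ranking can go. We also find the exact second-order term. It shows that, with probability tending to one, the Eigenvector Method has strictly smaller discrepancy than the Geometric Mean Method. In the same model, Saaty's index converges to an explicit function of $K$, and the known thresholds for order preservation are asymptotically replaced by their cube roots.

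## 1 Introduction

The pairwise comparisons (PC) method turns a matrix $M$ of ratio judgments into a vector of weights $\mu$. The two most common priority deriving procedures are the Eigenvector Method [15] and the Geometric Mean Method [4], and their relative merits are still debated [2]. In either case an inconsistency index is used to decide whether the result can be trusted.

Kułakowski [10] proposed to test this practice by comparing the index with the global ranking discrepancy $\mathcal D(M,\mu)$ of [9]. He postulated that a procedure should *follow the inconsistency*: lowering the index by a reasonably small amount $\kappa$ should lower the discrepancy. For the Eigenvector Method and a matrix with Koczkodaj's index $K$ [7], he proved the upper bound in

$$(1-K)^{-1/3}\le 1+\mathcal D(M,\mu)\le (1-K)^{-1}.\tag{1}$$

The lower bound is elementary and holds for every ranking. From the upper bound he derived a value of $\kappa$, an estimate of Saaty's index, and thresholds for the conditions of order preservation of [1].

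The upper bound was extended to the Geometric Mean Method in [11], where the question of other procedures was raised again. Related worst-case bounds were found to be far from experimental results [12]. Typical behaviour has been studied mainly by simulation. Such studies compare the two indices [3] and find the two methods almost indistinguishable [6, 13], with a slight advantage of the eigenvector in the Tchebychev metric in [6].

This article determines where in the interval (1) almost all large matrices lie. Fix $K\in(0,1)$ and let $M$ be uniformly distributed, on the logarithmic scale and up to rescaling, among the $n\times n$ PC matrices of index $K$. For every *balanced* procedure (Definition 2) we prove that, in probability as $n\to\infty$,

$$\ln\bigl(1+\mathcal D(M,\mu)\bigr)=\eta\left(1+\bigl(\sqrt{12+6v}+o(1)\bigr)\sqrt{\frac{\ln n}{n}}\right),\qquad \eta=\frac13\ln\frac1{1-K}.\tag{2}$$

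The procedure enters only through an explicit number $v$. It equals $1/3$ for the Geometric Mean Method and $(\eta\coth\eta-1)/\eta^2<1/3$ for the Eigenvector Method.

In this model, therefore, both methods asymptotically attain the lower end of (1), and the eigenvector is the better of the two with probability tending to one. Both typically follow the inconsistency with $\kappa\to0$. These statements are asymptotic and concern a continuous, unbounded judgment scale. They make no claim about small matrices.

The closest earlier work on the geometric side is that of Kozma, Meyerovitch, Peled and Samotij [8]. They showed by entropy methods that the polytope of metrics on $n$ points with bounded diameter is close to a cube. The idea that a polytope cut out by triangle constraints is governed by the largest box it contains comes from there. Our polytope is different, and its box can be shifted by an unknown amount at each alternative. Much of the proof is spent locating these shifts. No result of [8] is used.

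Sections 3 and 4 describe the random matrix. Formula (2) is proved in Section 5, and Section 6 treats Saaty's index and order preservation.

## 2 Preliminaries

### 2.1 Pairwise comparisons method

Let $V=\{1,\dots,n\}$. A PC matrix is a positive matrix $M=[m_{ij}]$ with $m_{ij}m_{ji}=1$, and a ranking is a positive vector $\mu$. Saaty's and Koczkodaj's indices are

$$\mathcal S(M)=\frac{\lambda_{\max}-n}{n-1},\qquad \mathcal K(M)=1-\min_{i,j,k}m_{ij}m_{jk}m_{ki},$$

where $\lambda_{\max}$ is the principal eigenvalue of $M$.

**Definition 1.** The errors of a ranking $\mu$ are $e_{ij}=m_{ij}\mu_j/\mu_i$. Its global discrepancy is $\mathcal D(M,\mu)=\max_{i,j}e_{ij}-1$.

Since $e_{ij}e_{jk}e_{ki}=m_{ij}m_{jk}m_{ki}$, the worst triad gives the lower bound in (1). Throughout, $\eta$ and $K$ are related as in (2).

### 2.2 Balanced procedures

**Definition 2.** Let $f\in C^2(\mathbb R)$ with $f'>0$. A ranking is *$f$-balanced* if $\sum_k f(\ln e_{ik})$ does not depend on $i$. A procedure is $f$-balanced if it always returns such a ranking. With $U$ uniform on $[-1,1]$, put

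$$v_f(\eta)=\frac{4\operatorname{Var}f(\eta U)}{(f(\eta)-f(-\eta))^2}\in(0,1).$$

The following procedures are balanced:

- the Eigenvector Method, with $f(t)=\exp t$;
- the Geometric Mean Method, with $f(t)=t$;
- the inverse left eigenvector, with $f(t)=-\exp(-t)$;
- minimization of $\sum_{i,j}\varphi(\ln e_{ij})$ for an even $\varphi\in C^3$ with $\varphi''>0$, with $f=\varphi'$.

Two $f$-balanced rankings $\mu,\mu'$ are proportional, as one sees from the rows in which $\mu_i/\mu_i'$ is largest and smallest. Hence the errors of a balanced procedure do not change under a *rescaling* $m_{ij}\mapsto m_{ij}d_j/d_i$. Neither do the two indices.

### 2.3 Random matrices with a given index

Consider antisymmetric real matrices $a$ modulo the rescalings $a_{ij}\mapsto a_{ij}-x_i+x_j$. The quotient has dimension $N=\binom{n-1}2$ and carries the norm

$$\|a\|=\tfrac13\max_{i,j,k}(a_{ij}+a_{jk}+a_{ki}).$$

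Let $\Omega$ be its unit ball. We have $\mathcal K(M)=K$ exactly when $\|[\ln m_{ij}]\|=\eta$. A choice of representative of a class is called a *gauge*. In the *mean gauge* all row sums vanish.

**Definition 3.** Let $a$ be uniformly distributed in $\Omega$. A *random PC matrix of index $K$* is a matrix $M$ such that the class of $[\ln m_{ij}]$ is $\eta a/\|a\|$.

In the mean gauge all facets of $\Omega$ are equally far from the origin, so this is the normalized surface measure on $\{\mathcal K=K\}$. The representative, that is, the underlying vector of weights, may be chosen in any way.

An event holds *with high probability* (whp) if its probability tends to $1$. It is *overwhelming* if it fails with probability $O(n^{-A})$ for every $A$. We use the inequalities of Chernoff, Hoeffding, Bernstein and Dvoretzky–Kiefer–Wolfowitz, and the following two standard facts. Put $\omega=\sqrt{(\ln n)/n}$.

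**(LC)** If $X$ is a concave function of a uniform point of a convex body, then $x\mapsto\mathbb P(X\ge x)$ is log-concave [14].

**(MD)** Let $Y$ be a sum of $O(n)$ independent centred variables, each bounded by $O(1/n)$, with $n\operatorname{Var}Y\to w>0$. Then $\mathbb P(Y>t\omega)=n^{-t^2/(2w)+o(1)}$ for fixed $t>0$ [5, Section XVI.7].

## 3 Properties of a Random PC Matrix

From now on $n$ is large and $a$ is uniform in $\Omega$. Elements of $V$ are called vertices, and ordered pairs of distinct vertices are called arcs. For an arc $(i,j)$ put

$$u_{ij}=\min_{k\ne i,j}(3-a_{jk}-a_{ki}),\qquad \sigma_{ij}=u_{ij}-a_{ij},\qquad \xi_{ij}=\sqrt n\,(u_{ij}-1).$$

We call $3-a_{jk}-a_{ki}$ the *value* of the path $j\to k\to i$. A path is *minimal* if its value is $u_{ij}$.

Given the other entries, $a_{ij}$ is uniform on $[-u_{ji},u_{ij}]$, an interval of length $W_{ij}=u_{ij}+u_{ji}\le6$. This length and the *slack* $\sigma_{ij}$ do not depend on the gauge. The law of $a$ is invariant under permutations of $V$ and under $a\mapsto-a$, which reverses all arcs.

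**Lemma 1.** *There are absolute constants $C_0,c_0>0$ such that, in the mean gauge, $\mathbb P(\xi_{12}\ge x)\le C_0\exp(-c_0x)$ for all $x\ge0$.*

*Proof.* **Step 1.** Fix $n$ and let $h\downarrow0$. By homogeneity, some oriented triad has sum above $3-h$ with probability $1-(1-h/3)^N$. There are $2\binom n3$ oriented triads, and two given ones both exceed $3-h$ with probability $O(h^2)$. Hence

$$h^{-1}\,\mathbb P(a_{12}+a_{23}+a_{31}>3-h)\longrightarrow\frac{N}{6\binom n3}=\frac1{2n}.\tag{3}$$

The arc $(1,2)$ lies in $n-2$ oriented triads, so $h^{-1}\mathbb P(\sigma_{12}<h)\to(n-2)/(2n)$. The left side equals $\mathbb E\min(1/h,1/W_{12})$. Thus $\mathbb E(1/W_{12})<1/2$, and Jensen's inequality gives $\mathbb EW_{12}\ge2$. By symmetry, $s=u_{12}+u_{23}+u_{31}-3$ has $\mathbb Es\ge0$.

**Step 2.** Condition on the entries outside the triangle $123$. For its arcs, define $\hat u\ge u$ by omitting the third vertex of the triangle from the minimum. Put

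$$\hat s=\hat u_{12}+\hat u_{23}+\hat u_{31}-3\ge s.$$

Let $B$ be a sum of three independent variables, uniform on the intervals $[0,\hat u_{ij}+\hat u_{ji}]\subseteq[0,6]$ belonging to the three sides. Then $\hat s+3-(a_{12}+a_{23}+a_{31})$ has the law of $B$ conditioned on $\hat s\le B\le\hat s+6$. In particular $\hat s<18$ almost surely.

By (LC), the hazard rate of $B$ is nondecreasing. If $\hat s>0$, its value at $\hat s$ is therefore at least

$$\frac{-\ln\mathbb P(B>\hat s)}{\hat s}\ge\frac{\mathbb P(B\le\hat s)}{\hat s}\ge\frac{\hat s^2}{18^3}.$$

This is a lower bound for the conditional density of the triad sum at $3$. Fatou's lemma and (3) give $\mathbb E\hat s_+^2\le18^3/(2n)$. Together with Step 1,

$$\mathbb E|s|\le2\,\mathbb Es_+=O(n^{-1/2}).\tag{4}$$

**Step 3.** Write $u_{ij}=1+c_{ij}+w_{ij}$, with $c$ antisymmetric and $w$ symmetric. Apply (4) to both orientations of a triad. It shows that $c_{ij}+c_{jk}+c_{ki}$ and $t_{ijk}=w_{ij}+w_{jk}+w_{ki}$ are $O(n^{-1/2})$ in $L^1$. So is $w_{12}$, because

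$$6w_{12}=2\sum_{k=3}^5t_{12k}-\sum_{3\le k<l\le5}(t_{1kl}+t_{2kl})+2t_{345}.$$

Put $d=a-c$. Then $|d_{ij}|\le3$, and $d_{12}$ has mean zero given the other entries. Let $\hat d_{13}$ be $d_{13}$ computed with vertex $2$ deleted. It does not depend on $a_{12}$, so $\mathbb Ed_{12}\hat d_{13}=0$. It differs from $d_{13}$ only if $2$ is the unique minimizer for $u_{13}$ or $u_{31}$, which has probability at most $2/(n-2)$. Hence $\mathbb Ed_{12}d_{13}=O(1/n)$, and $\bar d_i=\frac1n\sum_kd_{ik}$ satisfies $\mathbb E\bar d_i^{\,2}=O(1/n)$.

In the mean gauge,

$$c_{12}=\frac1n\sum_k(c_{12}+c_{2k}+c_{k1})-\bar d_1+\bar d_2.$$

It follows that $\mathbb E|\xi_{12}|=O(1)$. For some constant $x_0$ we thus have $\mathbb P(\xi_{12}\ge-x_0)\ge3/4$ and $\mathbb P(\xi_{12}\ge x_0)\le1/4$. Since $\xi_{12}$ is concave in $a$, (LC) finishes the proof. ∎

Put

$$L=\ln^2n,\qquad \varepsilon=L/\sqrt n,\qquad \rho=4\varepsilon,\qquad b=2-\rho.$$

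Let $G$ be the event that $|u_{ij}-1|\le\varepsilon/4$ for all arcs in the mean gauge. It is overwhelming: Lemma 1 gives $a_{ij}\le u_{ij}\le1+\varepsilon/8$ for all arcs, and then every path has value at least $1-\varepsilon/4$.

Call an arc *tight* if its slack is at most $\rho$, and *free* if its slack is less than $b$. Tight arcs are free. A path is tight if both of its arcs are. On $G$, in the mean gauge, the definitions give the following.

**(G1)** An arc with $a_{ij}\ge1-2\varepsilon$ is tight, and its reverse is not free. This applies to both arcs of a path of value at most $1+\varepsilon$, and so to both arcs of a minimal path.

**(G2)** The reverse of a non-free arc has slack at most $5\varepsilon$. The reverse of a tight arc is not tight.

The next lemma supplies exact independence. A pair $\{i,j\}\subseteq V\setminus\{n\}$ is called *inner* if neither of its arcs is tight.

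**Lemma 2.** *(a) Let $S,T$ be disjoint with $S\cup T\ne V$. Let $F=S\times T$, and let $F_0$ be the set of free arcs in $F$. There is an event $G_F\supseteq G$ with the following property. Condition on $G_F$, on $F_0$, on the numbers $u_\alpha$ for $\alpha\in F$, and on all entries except those of $F_0$ and their reverses. Then the slacks of the arcs in $F_0$ are independent and uniform on $[0,b)$.*

*(b) There is an event $G_*\supseteq G$ with the following property. Condition on $G_*$, on all $u_{ij}$, on the set of inner pairs, and on the entries of the other pairs. Then the entries of the inner pairs are independent, and $a_{ij}$ is uniform on $(-u_{ji}+\rho,\,u_{ij}-\rho)$.*

*The data are read in the gauge in which one fixed row vanishes: that of a vertex outside $S\cup T$ in (a), and that of $n$ in (b).*

*Proof.* (a) Let $G_F$ be the event that, in some gauge, all entries and all $u_\alpha$ with $\alpha\in F$ are at most $1+\varepsilon/4$. In that gauge $u_\alpha\ge1-\varepsilon/2$.

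Replace each $a_\alpha$, $\alpha\in F_0$, by any number in $(u_\alpha-b,u_\alpha]$. All entries remain at most $1+\varepsilon/4$. Both before and after the change, the reverses of the arcs in $F_0$ have entries below $1-3\varepsilon$, so any path containing one has value above $1+\varepsilon$. The paths defining $u_\alpha$, $\alpha\in F$, contain no arc of $F$. Therefore these $u_\alpha$ do not change.

An oriented triad through an arc of $F$ has sum at most $3$, because $a_\alpha\le u_\alpha$. One through a reversed arc of $F_0$ has sum below $3$. The other triads are unchanged. So the new point lies in $G_F$ and has the same data.

Thus, for fixed $F_0$ and fixed remaining entries, $G_F$ is a disjoint union of boxes indexed by the values $(u_\alpha)_{\alpha\in F}$. Lebesgue measure on a box is a product measure, which proves (a).

(b) Let $G_*$ be the event that all $u_{ij}\le1+\varepsilon/4$ in some gauge. Move the inner entries within the stated intervals. Their absolute values stay below $1-3\varepsilon$, so no path containing them is minimal, and no $u_{ij}$ changes. We conclude as in (a). ∎

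In particular, *redrawing* the free slacks of $F$ independently (and doing nothing outside $G_F$) produces another uniform point of $\Omega$.

**Lemma 3.** *For fixed vertices $j\ne j'$ and a fixed set $X\subseteq V$, the following events are overwhelming, uniformly in $j,j',X$. So are their versions with all arcs reversed.*

*(i) Of the arcs leaving $j$, $\rho n/2+O(n^{1/3})$ are tight, $O(\rho n)$ have slack at most $2\rho$, and $O(\rho n)$ are not free.*

*(ii) At most $\rho|X|+L$ tight arcs go from $j$ to $X$.*

*(iii) At most $L^3$ vertices $k$ have both $(j,k)$ and $(j',k)$ tight.*

*Proof.* Apply Lemma 2(a) with $S=\{j\}$ and with $T$ consisting of all other vertices but one. The free arcs are tight independently with probability $\rho/b$, and have slack at most $2\rho$ with probability $2\rho/b$. Chernoff's bound gives (ii) and the second count in (i). The reversed version of that count and (G2) give the third. Hence $n-O(\rho n)$ arcs are free, and Chernoff's bound gives the first count.

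For (iii), let $X$ be the set of $k$ for which $(j',k)$ is tight in the matrix with $j$ deleted, with the same $\rho$. This set is determined by the conditioning, so the proof of (ii) applies to it. Deleting a vertex cannot decrease a slack, so $|X|\le\rho n$ by (i).

If $(j,k)$ is tight, the path $k\to j\to j'$ is not minimal, by (G1) and (G2). Hence every vertex counted in (iii) belongs to $X$. Their number is at most $\rho^2n+L\le L^3$. ∎

## 4 Sources of Large Errors

An entry can exceed $1$ only when its bound $u_{ij}$ does. We measure the excess by a gauge-invariant quantity $\Theta_{ij}$, defined by

$$\Theta_{ij}(s)=\frac18\sum_{k\ne i,j}(s+u_{jk}+u_{ki}-3)_+^2,\qquad \Theta_{ij}=\Theta_{ij}(u_{ij})=\frac1{8n}\sum_{k\ne i,j}(\xi_{ij}+\xi_{jk}+\xi_{ki})_+^2.$$

A quantity is *tiny* if it is bounded in absolute value by a deterministic sequence that is $O((\ln n)^{-A})$ for every $A$. Tiny quantities stay tiny when we take square roots or multiply by powers of $L$. *Nearly all* means all but a tiny fraction. Put

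$$\ell=(\ln n)^{1/5},\qquad \gamma=\exp(-\sqrt\ell),\qquad r=\lfloor\gamma n\rfloor.$$

Then $\gamma$ is tiny, $r=n^{1-o(1)}$, and $\ell^2=o(\sqrt{\ln n})$.

Fix disjoint nonempty sets $I,J$ of at most $r$ vertices each, and let $H=V\setminus(I\cup J)$. For $i\in I$ and $j\in J$, let $H_i=\{k\in H:(k,i)\text{ is free}\}$ and

$$\tilde u_{ij}=\min_{k\in H_i}(3-a_{jk}-a_{ki})\ge u_{ij},\qquad Q_{ij}(s)=\prod_{k\in H_i}\Bigl(1-\frac{(s+a_{jk}+u_{ki}-3)_+}{b}\Bigr)_+.$$

Under the conditioning of Lemma 2(a) for $F=H\times I$, we have $\mathbb P(\tilde u_{ij}>s)=Q_{ij}(s)$. By Lemma 3(i) we may ignore the case $H_i=\emptyset$. Hence

$$Z_{ij}=-\ln Q_{ij}(\tilde u_{ij})$$

is exponential with mean $1$. The families $(Z_{ij})_{j\in J}$ for different $i$ are conditionally independent.

**Lemma 4.** *The following event is overwhelming, uniformly in $I,J$. For all $i\in I$ and $j\in J$ with $(j,i)$ free, and all $s\le1+\varepsilon$ in the mean gauge,*

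$$-\ln Q_{ij}(s)=\Theta_{ij}(s)+\text{tiny}.$$

*Proof.* Fix $i,j$ and apply Lemma 2(a) to $\{j\}\times H$. Let $u^*_{ki}$ be $u_{ki}$ computed with $j$ deleted, and put $t_k=u_{jk}+u^*_{ki}-3$. Let $H^*$ be the set of $k\in H$ with $(j,k)$ free and $u^*_{ki}-a_{ki}<b$. All of these are determined by the conditioning.

Suppose that $s+\max_{k\in H}t_k\le2\varepsilon$. The variables $(s+t_k-\sigma_{jk})_+$, $k\in H^*$, are independent and at most $2\varepsilon$. They are nonzero with probability $O(\varepsilon)$ and have means $(s+t_k)_+^2/(2b)$. Their total variance is $O(n\varepsilon^3)=O(L^3n^{-1/2})$. By Bernstein's inequality, overwhelmingly,

$$\frac1b\sum_{k\in H^*}(s+a_{jk}+u^*_{ki}-3)_+=\frac1{2b^2}\sum_{k\in H^*}(s+t_k)_+^2+O(n^{-1/5}).\tag{5}$$

Both sums are $n$-Lipschitz in $s$ and vanish when $s+\max t_k\le0$. A grid of mesh $n^{-2}$ therefore gives (5) for all such $s$ at once.

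Now assume $G$, and let $(j,i)$ be free. By (G1) the arc $(i,j)$ lies on no minimal path, so $u^*_{ki}=u_{ki}$. Every $s\le1+\varepsilon$ is then covered by (5). The indices in $H_i\setminus H^*$ contribute factors $1$ to $Q_{ij}(s)$. Hence $-\ln Q_{ij}(s)$ is $1+O(\varepsilon)$ times the left side of (5).

By Lemma 3(i), $H^*$ misses $O(\gamma n)$ vertices, each contributing $O(\varepsilon^2)$ to $\Theta_{ij}(s)$. Since $\Theta_{ij}(s)=O(L^2)$ and $2b^2=8+O(\varepsilon)$, the total error is tiny. ∎

**Lemma 5.** *(a) Overwhelmingly, for all $j$ and all $h\ge0$, the fraction of vertices $i$ with $\Theta_{ij}>h$ is $\exp(-h)+\text{tiny}$. The same holds for $\Theta_{ji}$.*

*(b) Uniformly in $h\ge0$, $\ \mathbb P\bigl((1,2)\text{ is tight},\ \Theta_{12}\ge h\bigr)=O(\rho\exp(-h)+n^{-3})$.*

*Proof.* Take $J=\{j\}$. If $(j,i)$ is free, Lemma 4 gives

$$\Theta_{ij}\le Z_{ij}+\text{tiny},\tag{6}$$

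with equality up to a tiny error when $\tilde u_{ij}=u_{ij}$. By (G1), the latter holds unless some path $j\to k\to i$ with $k\in I$ is tight.

(a) Split $V\setminus\{j\}$ into blocks $I$ with $r/2\le|I|\le r$. By Lemma 3(ii), such a tight path exists for at most $(\rho r+L)^2=O(\gamma L^2r)$ vertices of each block. Also, $(j,i)$ is free for nearly all $i$. Thus $\Theta_{ij}=Z_{ij}+\text{tiny}$ for nearly all $i$. Apply the Dvoretzky–Kiefer–Wolfowitz inequality in each block. Reversing the arcs gives the statement for $\Theta_{ji}$.

(b) Obtain $a'$ from $a$ by drawing $a_{12}$ afresh from its interval. The $k$-th summand of $\Theta_{12}$ changes only if $k\to1\to2$ or $1\to2\to k$ is minimal for $a$ or for $a'$. By (G1) and Lemma 3(i), this concerns $O(\rho n)$ summands, each of size $O(\varepsilon^2)$. So $|\Theta_{12}-\Theta'_{12}|\le1$ overwhelmingly.

Given $a\in G$, the arc $(2,1)$ is free in $a'$ with probability at least $1/2$. Given $a'\in G$, the arc $(1,2)$ is tight in $a$ with probability at most $\rho$. The probability in (b) is therefore at most

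$$2\rho\,\mathbb P\bigl((2,1)\text{ is free},\ \Theta_{12}\ge h-1\bigr)+O(n^{-3}).$$

Now use (6) with $I=\{1\}$ and $J=\{2\}$. ∎

The *centred gauge* is the one in which $\sum_{k\ne i}(u_{ik}-u_{ki})=0$ for every $i$. One reaches it from any gauge by replacing $\xi_{ij}$ with $\xi_{ij}-z_i+z_j$, where

$$z_i=\frac1{2n}\sum_{k\ne i}(\xi_{ik}-\xi_{ki}).$$

On $G$ we have $|u_{ij}-1|\le\varepsilon$ in this gauge. The next lemma shows that it locates the box accurately at every vertex.

**Lemma 6.** *Whp, in the centred gauge, every vertex $i$ satisfies $\frac1n\sum_{k\ne i}(\xi_{ik}^2+\xi_{ki}^2)=O(\ell^4)$, and every arc satisfies*

$$\sqrt{8\Theta_{ij}}=(\xi_{ij})_++O(\ell^2).\tag{7}$$

*Proof.* Start in the mean gauge. Assume $G$, so that all $|\xi_{ij}|\le L$, and assume the event of Lemma 5(a). Two consequences will be used repeatedly. Among the arcs leaving or entering any vertex, nearly all have $\Theta\le\ell$, and only a tiny fraction have $\Theta$ below a given tiny bound.

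By Lemma 1 and Markov's inequality, whp nearly all arcs have $\xi\le\ell/2$. Then for nearly all arcs $(i,j)$ we have $\xi_{jk},\xi_{ki}\le\ell/2$ for nearly all $k$. If such an arc has $\xi_{ij}<-\ell$, then $\Theta_{ij}$ is tiny. Hence

$$|\xi_{jk}|\le\ell\quad\text{for nearly all arcs }(j,k).\tag{8}$$

The rest of the proof is deterministic. Fix any $i$, and let $\pi_i$ be a median of the numbers $\xi_{ij}$. Put $p_j=\xi_{ij}-\pi_i$ and $q_k=\xi_{ki}+\pi_i$. By (8), nearly all $j$ satisfy

$$\operatorname{avg}_k(p_j+q_k-\ell)_+^2-\text{tiny}\le8\Theta_{ij}\le\operatorname{avg}_k(p_j+q_k+\ell)_+^2+\text{tiny}.\tag{9}$$

For nearly all $k$, the same bounds with $\operatorname{avg}_j$ hold for $8\Theta_{ki}$. We apply these bounds five times.

1. At least half of the $p_j$ are nonnegative. So nearly all $k$ have $\frac12(q_k-\ell)_+^2\le9\ell$, and hence $q_k\le2\ell$.
2. If (9) holds and $p_j\le-3\ell$, then $\Theta_{ij}$ is tiny by step 1. So nearly all $j$ have $p_j>-3\ell$.
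3. Since $\exp(-1/2)>1/2$, some $j$ satisfying (9) has $p_j\le0$ and $\Theta_{ij}>1/2$. Let $\beta$ be the fraction of $k$ with $q_k>-\ell$. Step 1 gives $4\le9\ell^2\beta+\text{tiny}$, so $\beta\ge1/(3\ell^2)$.
4. Nearly all $j$ have $\beta(p_j-2\ell)_+^2\le9\ell$, and hence $p_j\le\ell^2$.
5. As in step 2, it follows that nearly all $k$ have $q_k>-2\ell^2$.

The exceptional values are $O(L)$. Thus $(p_j)$ and $(q_k)$ have root mean square $O(\ell^2)$, and $z_i=\pi_i+O(\ell^2)$. By (8), the vector $z$ has root mean square $O(\ell)$. In the centred gauge, $\xi_{ik}$ and $\xi_{ki}$ become $p_k+(\pi_i-z_i)+z_k$ and $q_k-(\pi_i-z_i)-z_k$. This proves the first claim, and (7) follows by Minkowski's inequality. ∎

**Lemma 7.** *Fix $\delta>0$ and use the centred gauge.*

*(a) For fixed $x>0$, whp at most $n^{3/2-x^2/8+\delta}$ tight arcs have $a_{ij}\ge1+x\omega$.*

*(b) For fixed $x\in(\sqrt8,\sqrt{12})$, whp there are at least $n^{3/2-x^2/8-\delta}$ vertex-disjoint tight arcs with $a_{ij}\ge1+(x-\delta)\omega$.*

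*Proof.* (a) By (7), such arcs have $\Theta_{ij}\ge(x^2/8-\delta/2)\ln n$. Apply Lemma 5(b) and Markov's inequality to their number, which is an integer.

(b) Put $\theta=x^2/8\in(1,3/2)$ and take $|I|=|J|=r$. We first find arcs with a large bound $u_{ij}$, and then make their slacks small.

**Step 1.** Suppose that $a$ satisfies $G$, Lemma 3 for all vertices with $X=I\cup J$, and Lemma 4. Work in its mean gauge. Call $(i,j)\in I\times J$ *clean* if $\sigma_{ij},\sigma_{ji}>2\rho$ and no path $j\to k\to i$ with $k\in I\cup J$ is tight. Each $i$ has at most $O(\rho n)+(2\rho r+L)^2=o(r)$ partners that are not clean.

Redraw the free slacks of $H\times I$ to obtain $a'$. The functions $Q_{ij}$ do not change. On $G$ we have $\Theta_{ij}(1+\varepsilon)\ge(n-2)\varepsilon^2/32$, which is much larger than $\ln n$. By Lemma 4, each clean pair therefore has a number $s_{ij}<1+\varepsilon$ with $Q_{ij}(s_{ij})=n^{-\theta}$. Given $a$, the event $A_{ij}=\{\tilde u'_{ij}>s_{ij}\}$ has probability $n^{-\theta}$.

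The $k$-th factor of $Q_{ij}(s_{ij})$ is at least $1-\varepsilon$, and by (G1) it equals $1$ unless $(j,k)$ is tight. The probability of $A_{ij}\cap A_{ij'}$ is the product of the minima of the corresponding factors. By Lemma 3(iii),

$$\mathbb P(A_{ij}\cap A_{ij'}\mid a)\le(1-\varepsilon)^{-L^3}n^{-2\theta}\le2n^{-2\theta}.$$

Since $rn^{-\theta}\to0$, Bonferroni's inequality shows that, among any $\lceil r/2\rceil$ clean partners of $i$, some $A_{ij}$ occurs with probability at least $rn^{-\theta}/4$. Different $i$ are independent. Matching the vertices of $I$ greedily to unused partners, we obtain whp at least $r^2n^{-\theta}/8$ disjoint clean pairs for which $A_{ij}$ occurs. This number is $o(r)$, so enough unused partners always remain.

For such a pair, the paths $j\to k\to i$ with $k\notin H_i$ are unchanged. They were not tight, so their values exceed $1+\varepsilon$. Hence $u'_{ij}>s_{ij}$.

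All bounds $u'$ are at least $1-\varepsilon/2$, so both slacks of the pair still exceed $7\varepsilon$. The point $a'$ is uniform, so whp it satisfies $G$ and Lemmas 4 and 6. By (G2), both arcs of the pair are free in $a'$. Lemma 4 then gives $\Theta'_{ij}\ge\theta\ln n-1$.

By (7), we have shown that a uniform point whp has $n^{2-\theta-o(1)}$ disjoint free arcs in $I\times J$ with

$$\xi_{ij}\ge x\sqrt{\ln n}-O(\ell^2)\quad\text{in the centred gauge}.\tag{10}$$

**Step 2.** Start from such a point. Fix disjoint sets $S\supseteq I$ and $T\supseteq J$ of size $\lfloor n/3\rfloor$, and redraw the free slacks of $S\times T$. Each of the arcs just found independently receives a slack of at most $n^{-1/2}$ with probability at least $n^{-1/2}/2$. Since $\theta<3/2$, whp at least $n^{3/2-\theta-\delta}$ of them do.

It remains to see that (10) survives the change of centred gauge. The quantity

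$$\operatorname{avg}_{i'\in S,\,j'\in T}\,(\xi_{ij}-\xi_{ij'}-\xi_{i'j}+\xi_{i'j'})$$

is gauge-invariant and is not changed by the redrawing. Whp both points satisfy Lemma 6. For each of them, the quantity then equals $\xi_{ij}+O(\ell^2)$ in its own centred gauge. So (10) holds for the new point, which is uniform. ∎

## 5 Properties of Balanced Priority Deriving Procedures

Fix $f$ as in Definition 2. The index $K$ may depend on $n$, but it stays in a compact subset of $(0,1)$. Passing to subsequences, we may assume that it converges, and we write $v$ for the limit of $v_f(\eta)$. Put

$$\psi(t)=\frac{2\,(f(\eta t)-\mathbb Ef(\eta U))}{f(\eta)-f(-\eta)}.$$

Then $\mathbb E\psi(U)=0$, $\mathbb E\psi'(U)=1$ and $\mathbb E\psi(U)^2=v_f(\eta)$. On $[-3,3]$, the functions $\psi,\psi',\psi''$ and $1/\psi'$ are bounded uniformly in $n$.

In this section $a$ is in the centred gauge, and $o(\cdot)$ for random quantities is meant in probability. Let

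$$R_i=\frac1n\sum_k\psi(a_{ik}).$$

Condition as in Lemma 2(b). The conditioning determines the centred gauge, the tight arcs and their entries. We may therefore assume that $|u_{ij}-1|\le\varepsilon$, that the counts of tight arcs in Lemma 3(i) hold, and that the conclusion of Lemma 6 holds. For $i\ne n$, let $Y_i$ be $R_i$ minus its conditional mean:

$$Y_i=\frac1n\sum_{k:\ \{i,k\}\text{ inner}}\bigl(\psi(a_{ik})-\mathbb E\psi(a_{ik})\bigr).$$

This sum has $n-O(\rho n)$ independent bounded terms, each of variance $v+o(1)$.

**Lemma 8.** *Under this conditioning, $R_i=Y_i+O(\ell^2/\sqrt n)$ for all $i\ne n$. Moreover, the errors of an $f$-balanced ranking of a random PC matrix of index $K$ satisfy, uniformly in $i$ and $j$,*

$$\eta^{-1}\ln e_{ij}=a_{ij}-R_i+R_j+o(\omega),\qquad \frac1n\sum_k\psi(\eta^{-1}\ln e_{ik})=o(\omega),\tag{11}$$

*and whp $\max_i|R_i|=O(\omega)$.*

*Proof.* Since $\int_{-1}^1\psi=0$, an inner pair has

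$$\mathbb E\psi(a_{ik})=\tfrac12\psi(1)(u_{ik}-1-\rho)+\tfrac12\psi(-1)(u_{ki}-1-\rho)+O(\varepsilon^2).$$

By Lemma 6, the sum over the inner pairs at $i$ is $-\frac12\rho n(\psi(1)+\psi(-1))+O(\ell^2\sqrt n)$. Each tight arc leaving $i$ contributes $\psi(1)+O(\varepsilon)$ to $nR_i$, and each tight arc entering $i$ contributes $\psi(-1)+O(\varepsilon)$. There are $\rho n/2+O(n^{1/3})$ of each kind, so the terms in $\rho n$ cancel. The indices $k=i,n$ contribute $O(1)$. This proves the first claim.

Hoeffding's inequality, the bound $\mathbb E|Y_k|=O(n^{-1/2})$ and Markov's inequality now give

$$\max_i|R_i|=O(\omega),\qquad \frac1n\sum_k|R_k|=o(\omega),\qquad \max_i\Bigl|\frac1n\sum_k\psi'(a_{ik})-1\Bigr|=o(1).\tag{12}$$

The vertex $n$ is included here by symmetry. Also $\|a\|\ge1-1/n$ whp, since the opposite event has probability $(1-1/n)^N$.

The errors have the form $\ln e_{ij}=\eta\,(a_{ij}/\|a\|-x_i+x_j)$ for some vector $x$. Put

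$$\Phi_i(y)=\frac1n\sum_k\psi(a_{ik}/\|a\|-y_i+y_k).$$

Because the ranking is balanced, $\Phi_i(x)$ does not depend on $i$. Taylor's formula and (12) give

$$\Phi_i(R)=R_i\Bigl(1-\frac1n\sum_k\psi'(a_{ik})\Bigr)+O\Bigl(\frac1n\sum_k|R_k|+\omega^2\Bigr)=o(\omega).$$

Let $d=x-R$ be largest at $i$ and smallest at $j$, and let $c_1=\min_{[-3,3]}\psi'$. Since $\psi$ is increasing,

$$\Phi_i(x)\le\Phi_i(R)-c_1\operatorname{avg}_k\min(d_i-d_k,1),\qquad \Phi_j(x)\ge\Phi_j(R)+c_1\operatorname{avg}_k\min(d_k-d_j,1).$$

Subtracting gives $c_1\min(d_i-d_j,1)\le\Phi_i(R)-\Phi_j(R)=o(\omega)$. Both parts of (11) follow. ∎

By (11), the largest error has two sources. One is the excess of an entry over $1$, which is the same for all procedures. The other is the fluctuation of two weights, whose size depends on $v$.

**Theorem 1.** *Let $P$ be an $f$-balanced procedure, let $K$ stay in a compact subset of $(0,1)$, and let $M$ be a random $n\times n$ PC matrix of index $K$. Then, in probability as $n\to\infty$,*

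$$\ln\bigl(1+\mathcal D(M,P(M))\bigr)=\eta\left(1+\Bigl(\sqrt{12+6v_f(\eta)}+o(1)\Bigr)\sqrt{\frac{\ln n}n}\right).$$

*Moreover, for any fixed finite set of pairs $i<j$, the variables $\eta^{-1}\ln e_{ij}$ converge in distribution to independent variables uniform on $[-1,1]$.*

*Proof.* Fixed pairs are inner whp, so the last claim follows from Lemmas 2(b) and 8.

Put $\chi=\sqrt{12+6v}$ and $X_{ij}=a_{ij}-R_i+R_j$. By (11), we must show that $\max X_{ij}=1+(\chi+o(1))\omega$. We keep the conditioning above. The events of Lemma 7 are determined by it, so we may assume any finite number of them. For a tight arc avoiding $n$ and a fixed $t>0$, (MD) gives

$$\mathbb P(Y_j-Y_i>t\omega)=n^{-t^2/(4v)+o(1)}.\tag{13}$$

**Upper bound.** An arc that is not tight has $a_{ij}<1-\varepsilon$. Since $\omega=o(\varepsilon)$, whp all such arcs have $X_{ij}<1$.

Fix $\chi'>\chi$ and a small $\delta>0$. Sort the tight arcs avoiding $n$ into the classes

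$$x\omega\le a_{ij}-1<(x+\delta)\omega,\qquad x=0,\delta,2\delta,\dots,$$

and put those with $a_{ij}<1$ in the first class. By Lemma 7(a), the classes with $x\ge4$ are empty. Each of the others has at most $n^{3/2-x^2/8+\delta}$ members. For the first class this follows from Lemma 3(i).

By (13) and Lemma 8, the expected number of arcs in class $x$ with $X_{ij}>1+\chi'\omega$ is at most $n$ to the power

$$\frac32+\delta-\frac{x^2}8-\frac{(\chi'-2\delta-x)_+^2}{4v}+o(1)\le\frac32+\delta-\frac{(\chi'-2\delta)^2}{8+4v}+o(1).$$

Since $\chi^2/(8+4v)=3/2$, this exponent is negative for small $\delta$. So whp $X_{ij}\le1+\chi'\omega$ for all arcs avoiding $n$. By symmetry the same holds for the arcs avoiding $1$ and for those avoiding $2$. These three families cover all arcs.

**Lower bound.** Put $x=2\chi/(2+v)$ and $t=v\chi/(2+v)$. Then

$$x+t=\chi,\qquad \frac{x^2}8=\frac3{2+v}\in\Bigl(1,\frac32\Bigr),\qquad \frac{x^2}8+\frac{t^2}{4v}=\frac32.$$

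Fix $t'\in(0,t)$ and $0<\delta<(t^2-t'^2)/(4v)$. By Lemma 7(b), we can select $\lceil n^{t^2/(4v)-\delta}\rceil\le\sqrt n$ disjoint tight arcs avoiding $n$, each with $a_{ij}\ge1+(x-\delta)\omega$.

From the sums $Y_i$ at their endpoints, remove the pairs that join two selected vertices. This changes each sum by $O(n^{-1/2})=o(\omega)$. The differences $Y_j-Y_i$ along the selected arcs now become independent, and they still satisfy (13). By the choice of $\delta$, whp one of them exceeds $t'\omega$. Hence

$$\max X_{ij}\ge1+(x+t'-\delta-o(1))\,\omega.$$

Letting $t'\uparrow t$ completes the proof. ∎

In particular, for fixed $K$ the discrepancy tends to $(1-K)^{-1/3}-1$. By (1), no ranking has a smaller discrepancy than this. For $K=1/3$ the limit is about $0.145$, while the upper bound in (1) gives $0.5$.

The second-order term separates the two classical methods.

**Corollary 1.** *Fix $K\in(0,1)$ and let $M$ be a random PC matrix of index $K$. Let $\mu_{ev}$ and $\mu_{gm}$ be its principal eigenvector and its geometric mean vector. Then, in probability,*

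$$\sqrt{\frac n{\ln n}}\;\ln\frac{1+\mathcal D(M,\mu_{gm})}{1+\mathcal D(M,\mu_{ev})}\longrightarrow\eta\left(\sqrt{14}-\sqrt{12+6\,\frac{\eta\coth\eta-1}{\eta^2}}\right)>0.$$

*In particular, $\mathcal D(M,\mu_{ev})<\mathcal D(M,\mu_{gm})$ whp.*

*Proof.* For $f(t)=t$ we have $v_f=1/3$. For $f=\exp$, the formula $\mathbb E\exp(sU)=\sinh(s)/s$ gives $v_f=(\eta\coth\eta-1)/\eta^2$. This is less than $1/3$, because $\eta\cosh\eta<(1+\eta^2/3)\sinh\eta$, as a comparison of power series shows. ∎

The advantage is small. For $K=1/3$, the two square roots are about $3.7417$ and $3.7413$.

We now return to the postulate of [10]. The sufficient reduction given there is $\kappa=K+(1+\mathcal D)^{-1}-1$. For a random matrix it tends to a positive constant, about $0.207$ when $K=1/3$. For almost all matrices a vanishing reduction is enough.

**Corollary 2.** *Let $P$ be balanced and fix $\delta>0$. Let $K,K'$ stay in a compact subset of $(0,1)$, with $K-K'\ge\delta\sqrt{(\ln n)/n}$. Let $M,M'$ be random PC matrices of indices $K,K'$, with any joint distribution. Then whp*

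$$\mathcal D(M',P(M'))<\mathcal D(M,P(M)).$$

*Proof.* The function $\eta\sqrt{12+6v_f(\eta)}$ is Lipschitz on compact subsets of $(0,\infty)$. By Theorem 1, the two values of $\ln(1+\mathcal D)$ differ by $(\eta-\eta')(1+O(\omega))+o(\omega)$. This is positive whp, since $\eta-\eta'\ge(K-K')/3\ge\delta\omega/3$. ∎

## 6 Properties of Koczkodaj's Index for Typical Matrices

For $n=3$, Saaty's and Koczkodaj's indices determine each other [3]. For general $n$, the estimate in [10] is $\mathcal S(M)\le(1-K)^{-1}-1$. For almost all large matrices, a one-to-one relation reappears.

**Theorem 2.** *Fix $K\in(0,1)$. A random PC matrix $M$ of index $K$ satisfies, in probability,*

$$\mathcal S(M)=\frac{\sinh\eta}{\eta}-1+o\Bigl(\sqrt{\tfrac{\ln n}{n}}\Bigr).$$

*Proof.* For the principal eigenvector, $\lambda_{\max}=\sum_ke_{ik}$. The second part of (11) with $f=\exp$ gives $\lambda_{\max}/n=\mathbb E\exp(\eta U)+o(\omega)$. ∎

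The estimate in [10] guarantees $\mathcal S(M)<0.1$ when $K<1/11$. By Theorem 2, the threshold for almost all large matrices is $K\approx0.899$. At $K=1/3$, the typical value of Saaty's index is about $0.003$.

The conditions of order preservation [1] ask that the ranking respect the direction and the relative intensity of the judgments. In [10, 11] they are guaranteed above the thresholds $(1-K)^{-1}$ and $(1-K)^{-2}$.

**Theorem 3.** *Under the assumptions of Theorem 1, fix $\delta>0$ and put*

$$\Lambda=(1-K)^{-\frac13\left(1+\left(\sqrt{12+6v_f(\eta)}+\delta\right)\omega\right)}.$$

*Whp the following hold for $M$ and all its rescalings, with $\mu$ the ranking returned by $P$, and for all $i,j,k,l$:*

$$m_{ij}>\Lambda\ \Longrightarrow\ \mu_i>\mu_j,\qquad\qquad \frac{m_{ij}}{m_{kl}}>\Lambda^2\ \Longrightarrow\ \frac{\mu_i}{\mu_j}>\frac{\mu_k}{\mu_l}.$$

*If $\Lambda$ is replaced by a positive number below $(1-K)^{-1/3}$, then every matrix of index $K$ has a rescaling for which both implications fail.*

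*Proof.* By Theorem 1, whp all errors lie in $[1/\Lambda,\Lambda]$. They are the same for all rescalings. Since $\mu_i/\mu_j=m_{ij}/e_{ij}$, both implications follow.

For the last claim, consider the rescaling $[e_{ij}]$ of $M$. Its balanced ranking is constant. By the lower bound in (1), one of its entries satisfies $e_{ij}\ge(1-K)^{-1/3}$. The first implication fails at $(i,j)$, and the second fails with $(k,l)=(j,i)$. ∎

## 7 Summary

Worst-case estimates allow the discrepancy to range widely at a given level of inconsistency. For large matrices drawn uniformly at a given value of Koczkodaj's index, this range collapses to its lower end. Every balanced procedure is then optimal to first order, and a vanishing reduction of the index reduces the discrepancy with high probability. The procedures differ in the second-order term, where the Eigenvector Method is ahead of the Geometric Mean Method. Saaty's index and the thresholds for order preservation also become explicit functions of Koczkodaj's index.

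The uniform measure describes the set of matrices with a given index, and it is not offered as a model of how experts err. The proof gives no useful estimate of the order $n$ from which the second-order term is accurate. It also does not cover the Least Squares and Chi Squares methods, whose errors change under rescaling. These methods, and matrices drawn at a given value of Saaty's index, are natural subjects for further work.
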